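\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}
\newcommand{\step}{\Rightarrow}

\title{A Dichotomy for Unmergeable Acyclic 3-Constraint\\ Forbidden CSP Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooper and Escamocher determined which irreducible patterns on two
constraints define, when forbidden, a tractable class of binary
constraint satisfaction problems. We extend their dichotomy to all
unmergeable patterns on three constraints that do not form a triangle.
Thirteen explicit patterns account for the polynomial-time cases, and
all other cases are NP-complete. We also prove a dichotomy with no bound
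on the number of constraints, for unmergeable paths in which every
constraint has an incompatibility edge and no two such edges share a
point. Among unmergeable three-constraint patterns, only triangles with
incompatibility edges in exactly two constraints are left unclassified.
\end{abstract}

\section{Introduction}

An instance of the binary constraint satisfaction problem (CSP) asks for
one value for each variable, subject to a list of incompatible pairs of
values. Forbidding a small configuration of compatible and incompatible
pairs, called a pattern, restricts the constraint relations and the
constraint graph at the same time. The broken-triangle
property~\cite{btp} is a well-known tractable class of this kind.

Few families of patterns have been classified. Cohen et
al.~\cite{neg} settled the patterns that specify only incompatibilities.
Cooper and Escamocher~\cite{ce12,ce15} settled the irreducible patterns
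on two constraints, where there are five maximal connected tractable
patterns $T_1,\dots,T_5$. Later work has concentrated on particular
algorithms. Cooper and \v{Z}ivn\'y~\cite{ac} characterised the simple
partially-ordered patterns decided by arc consistency. The work closest
to ours is that of Carbonnel et al.~\cite{sac}, who found five patterns
decided by singleton arc consistency (Q1, Q2, R5, R8 and R7-) and left
several candidates open. That algorithm already fails on $T_1$, so its
limits are not those of polynomial time.

We prove two dichotomies, both for unmergeable patterns.
Theorem~\ref{thm:main} covers all such patterns on at most three
constraints, other than triangles. Its tractable cases combine local
consistency, value elimination, matching and enumeration.
Theorem~\ref{thm:paths} covers paths of any length in which each
constraint has an incompatibility edge and these edges are pairwise
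disjoint. Both rest on one lemma (Lemma~\ref{lem:two}), which extracts
long paths from a contradiction that local consistency fails to detect.

\begin{definition}
A \emph{pattern} consists of a finite set of variables, disjoint finite
non-empty sets $A_x$ of \emph{points} for the variables $x$, and edges
between points of different variables. Each edge is either
\emph{positive} (a compatibility, written $p\sim q$) or \emph{negative}
(an incompatibility or \emph{conflict}, written $p\nsim q$). A
\emph{constraint} consists of two variables joined by at least one edge,
together with their points and the edges between them. The \emph{graph}
of the pattern has the variables as vertices and the constraints as
edges.
\end{definition}

\begin{definition}
An \emph{instance} is a pattern in which any two points of different
variables are joined. A \emph{solution on} a set $U$ of variables is a
set of pairwise compatible points, one for each variable of $U$. A
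\emph{solution} is a solution on all variables. Two variables of an
instance are \emph{neighbours} if there is a conflict between them; this
defines the \emph{constraint graph}.
\end{definition}

\begin{definition}
A pattern $P$ \emph{occurs} in an instance $I$ if its points can be
mapped to points of $I$ so that edges keep their signs, and two images
belong to the same variable exactly when the original points do. The
class of instances in which $P$ does not occur is $\cspneg{P}$. We call
$P$ \emph{tractable} if solvability in this class can be decided in
polynomial time, and \emph{intractable} if it is NP-complete.
\end{definition}

\begin{definition}
A point \emph{separates} two points if it is joined positively to one
and negatively to the other. A pattern is \emph{unmergeable} if any two
points of the same variable are separated by some point.
\end{definition}

Occurrences of unmergeable patterns are injective. An \emph{irreducible}
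pattern is an unmergeable pattern with no \emph{dangling} point, that is,
no point lying on no negative edge and on at most one positive edge. We
allow dangling points.

\begin{remark}
The arXiv version of~\cite{ce12} states its results for all patterns,
but a restriction such as unmergeability is needed there too. Consider
the single constraint with $a_1\nsim b_1$, $a_2\nsim b_2$ and
$a_1\sim b_3\sim a_3\sim b_2$. It occurs in every arc-consistent
instance that has a conflict, so it is tractable. The reductions
of~\cite{ce12} cannot turn it into a single negative edge, because they
preserve the existence of a positive path between two points that lie on
negative edges and belong to different variables.
\end{remark}

\section{Preprocessing operations and local consistency}

Deleting points or variables never creates an occurrence of a pattern.
Our algorithms reject an instance as soon as a variable loses all its
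points.

A \emph{support} of a point $p$ in a variable $y$ is a point of $A_y$
compatible with $p$. \emph{Arc consistency} deletes points that lack a
support in some other variable. A \emph{pair} is an ordered pair $(p,q)$
of distinct points of one variable. We write
\[
\Delta(p,q)=\{y : \text{some } c\in A_y \text{ has } c\sim p,\ c\nsim q\},
\qquad \delta(p,q)=\Delta(p,q)\cup\Delta(q,p).
\]
If $\Delta(p,q)=\emptyset$, then $p$ can be deleted by
\emph{neighbourhood substitution}~\cite{freuder}.

A \emph{$K$-strategy} is a non-empty family $H$ of solutions on sets of
at most $K$ variables, closed under subsets, in which each member of size
less than $K$ extends within $H$ to any further variable. For fixed $K$,
iterated deletion finds the largest $K$-strategy, or shows that there is
none, in polynomial time~\cite{kv}. The largest strategy contains all
subsets of size at most $K$ of all solutions. We may therefore delete
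the points it does not use. If $K\ge2$, the result is arc consistent.

\begin{definition}
There is a \emph{step} $(p,q)\step(p',q')$ between pairs of different
variables if $p\sim p'$, $q\sim q'$ and $q\nsim p'$. In an instance, the
step is \emph{loose} if $p\sim q'$ and \emph{tight} otherwise. A
\emph{$k$-wire leaving $(l_0,r_0)$} is a sequence of steps
$(l_0,r_0)\step\cdots\step(l_k,r_k)$ on distinct variables
$x_0,\dots,x_k$.
\end{definition}

A step says that changing $p$ to $q$ forces $p'$ to change, and that
$q'$ is a possible replacement. Wires are analogous to the pairs of
avoiding walks used for list homomorphisms~\cite{fhh}. We use three
facts without comment. Every step has a \emph{reverse}
$(q',p')\step(q,p)$, which is tight exactly when the original is. A
tight step also gives a tight step $(p',q')\step(p,q)$. In an
arc-consistent instance, $y\in\Delta(p,q)$ exactly when there is a step
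from $(p,q)$ to a pair of $y$.

For the rest of this section, fix an instance and a $K$-strategy $H$.

\begin{definition}
An \emph{obstruction} is a triple $(U,D,h)$, where $U$ is a set of
variables, $h\in H$ uses no variable of $U$, and $D$ is an
inclusion-minimal set of points meeting every solution on $U$, such that
$h\cup\{d\}\notin H$ for all $d\in D$.
\end{definition}

By minimality, each $d\in D$ has a \emph{witness}: a solution on $U$
whose only point in $D$ is $d$.

\begin{lemma}\label{lem:advance}
Let $(U,D,h)$ be an obstruction, $x\in U$ and $r\in A_x$, with
$h\cup\{r\}\in H$. There is an obstruction
$(U\setminus\{x\},D',h\cup\{r\})$ in which all points of $D'\setminus D$
conflict with $r$. In particular, every solution on $U\setminus\{x\}$
that avoids $D$ contains a point of $D'$ in conflict with $r$.
\end{lemma}

\begin{proof}
Consider the points of the variables in $U\setminus\{x\}$ that belong to
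$D$ or conflict with $r$. Since $r\notin D$, a solution on
$U\setminus\{x\}$ avoiding these points would extend by $r$ to a
solution on $U$ avoiding $D$. So they meet every solution on
$U\setminus\{x\}$. Let $D'$ be a minimal subset that does.
\end{proof}

Suppose in addition that $l\in D\cap A_x$. The witness of $l$ contains a
point $l'\in D'$ with $l\sim l'$ and $r\nsim l'$. If $|h|+1<K$, choose
$r'$ in the variable of $l'$ with $h\cup\{r,r'\}\in H$. Then
$(l,r)\step(l',r')$. Repeating this construction gives:
\begin{equation}\label{eq:wire}
\parbox{0.85\textwidth}{if $(l,r)$ is a pair with $l\in D$ and
$h\cup\{r\}\in H$, and $|h|+k<K$, then a $k$-wire inside $U$ leaves
$(l,r)$.}
\end{equation}

A wire $(l_j,r_j)_{0\le j\le m}$ with $m\ge1$ is \emph{anchored} at
$(U,D,h)$ if $l_m\in D$, $\{r_0,\dots,r_{m-1}\}\subseteq h$ and
$h\cup\{r_m\}\in H$. When $|h|+1<K$, the construction above prolongs an
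anchored wire by one step and adds one point to $h$.

\begin{lemma}\label{lem:two}
Let an $m$-wire be anchored at $(U,D,h)$, and let $k\ge1$ satisfy
$|h|+k+2\le K$. Then there are $v\ge m$ and two wires
$\rho=(l_j,r_j)_{0\le j\le v}$ and $\gamma=(l_j,g_j)_{0\le j\le v}$,
which agree with the given wire at all positions $j<m$ and have
$x_m,\dots,x_v\in U$, such that the following hold for
$U'=U\setminus\{x_m,\dots,x_v\}$.
\begin{enumerate}
\item[(a)] Each of $\rho$ and $\gamma$ can be prolonged by $k$ steps
using variables of $U'$.
\item[(b)] There are pairs $(d,c)$ and $(d',c')$, in two different
variables of $U'$, with
\[
(g_v,r_v)\step(d,c),\qquad d\sim d',\qquad g_v\nsim d',\qquad g_v\sim c'.
\]
A $k$-wire inside $U'$ leaves each of these two pairs.
\item[(c)] For some $i$ with $m\le i\le v$ we have $r_{i-1}\sim g_i$,
and a $k$-wire avoiding $x_0,\dots,x_{i-1}$ leaves $(g_i,r_i)$.
\end{enumerate}
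\end{lemma}

\begin{proof}
For $y\in U$ let $B_y=\{p\in A_y : h\cup\{p\}\in H\}$. These sets are
non-empty, and each of their points has a support in every other set
$B_z$.

We construct obstructions $(U_j,D_j,h)$ and points
$l_j\in D_j\cap A_{x_j}$, starting from the given ones at $j=m$. Note
that $h$ stays fixed. Let $E_j$ consist of the points of variables in
$U_j\setminus\{x_j\}$ that conflict with all of $B_{x_j}$. It is
disjoint from every $B_y$. If $D_j\cup E_j$ meets every solution on
$U_{j+1}=U_j\setminus\{x_j\}$, let $D_{j+1}$ be a minimal subset that
does. The witness of $l_j$ then contains a point
$l_{j+1}\in D_{j+1}\cap E_j$, and we continue. As $U_j$ shrinks, the
construction stops at some $j=v$, with a solution $t$ on $U'$ that
avoids $D_v\cup E_v$.

Choose $r_v\in B_{x_v}$. Lemma~\ref{lem:advance} gives a point $d\in t$
that conflicts with $r_v$ and belongs to the set $D'$ of an obstruction
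$(U',D',h\cup\{r_v\})$. Since $d\notin E_v$, it has a support
$g_v\in B_{x_v}$. Applying Lemma~\ref{lem:advance} to $g_v$ gives in the
same way a point $d'\in t$ with $d'\nsim g_v$. The points $d$ and $d'$
of $t$ are distinct, so they are compatible and lie in different
variables. Choose $c$ and $c'$ in these variables with
$h\cup\{r_v,c\}\in H$ and $h\cup\{g_v,c'\}\in H$. Now \eqref{eq:wire}
gives (b).

For $j=v-1,\dots,m$, choose supports $r_j,g_j\in B_{x_j}$ of $r_{j+1}$
and $g_{j+1}$ respectively. Both conflict with $l_{j+1}\in E_j$. Both
$r_m$ and $g_m$ are compatible with $r_{m-1}\in h$. This defines $\rho$
and $\gamma$, and \eqref{eq:wire} applied to $l_v\in D_v$ gives (a).

Finally, let $i\le v$ be maximal with $r_{i-1}\sim g_i$. Then $i\ge m$,
and $(g_i,r_i)\step\cdots\step(g_v,r_v)\step(d,c)$ is a wire. Continuing
it by (b) gives (c).
\end{proof}

\section{Reduction}

A \emph{sub-pattern} is obtained by deleting edges, points and
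variables. Sub-patterns of tractable patterns are tractable, and a
pattern with an intractable sub-pattern is intractable. Let $P^\circ$ be
obtained from $P$ by deleting every variable that meets no negative
edge. If $P$ is unmergeable, so are the connected components of
$P^\circ$.

\begin{lemma}\label{lem:components}
If all components of $P^\circ$ are tractable, then so is $P$.
\end{lemma}

\begin{proof}
A disjoint union of tractable patterns $P_1,P_2$ is tractable, as
observed in~\cite{neg}. Indeed, if $P_1$ occurs in the instance, try all
solutions on the variables of one occurrence. Deleting these variables,
and the points in conflict with the chosen solution, leaves an instance
without $P_2$.

Next, let $z$ be a variable of $P$ that meets no negative edge. Choose
any variable $x$ of the instance and try each $p\in A_x$, deleting $x$
and the points in conflict with $p$. The result does not contain $P-z$,
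since otherwise we could map all points of $z$ to $p$. The lemma follows
by induction.
\end{proof}

We now define the patterns that appear in our dichotomies. A
\emph{cross} consists of pairs $(a,a')$ and $(b,b')$ of two variables
with the three edges
\[
a\nsim b,\qquad a'\sim b,\qquad a'\sim b'.
\]
In the table, each wire continues on new variables of its own, and each
step contributes exactly its three edges.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.82\textwidth}}
\hline
$W_k$ & A $k$-wire.\\
$X_{i,j}$ & A cross, an $i$-wire leaving $(a,a')$ and a $j$-wire leaving $(b,b')$.\\
$N_{i,j}$ & A cross, an $i$-wire leaving $(a,a')$ and a $j$-wire leaving $(b',b)$.\\
$F_{i,j}$ & Three points $l,r,g$ of one variable, an $i$-wire
$(r,l)\step(b,b')\step\cdots$, a $j$-wire leaving $(g,r)$, and the edge $g\sim b$.\\
$M_1$ & A $1$-wire and a $2$-wire leaving the same pair.\\
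$M_2$ & A cross, a $1$-wire leaving $(a',a)$ and a $1$-wire leaving $(b,b')$.\\
$M_3$ & A cross, a step $(f,e)\step(b',b)$ from a third variable, and a
$1$-wire leaving $(f,e)$.\\
$S_1$ & Three points $p_1,p_2,p_3$ of one variable, with $1$-wires leaving
$(p_1,p_2)$, $(p_2,p_3)$ and $(p_3,p_1)$.\\
$S_2$ & Two $1$-wires leaving a pair $(f,e)$ and one leaving $(e,f)$.\\
$G$ & Two pairs joined by four positive edges, and a $1$-wire leaving each pair.\\
\hline
\end{tabular}
\end{center}

Let
\[
\mathcal T=\{W_3,\ X_{0,2},\ X_{1,1},\ N_{0,2},\ N_{1,1},\ F_{1,2},\ F_{2,1},\
M_1,\ M_2,\ M_3,\ S_1,\ S_2,\ G\}.
\]
Each member of $\mathcal T$ has three constraints. Up to dangling
points, the patterns $T_2,T_3,T_4,T_5$ of~\cite{ce12} are
$N_{0,1},X_{0,1},F_{1,1},W_2$, and the patterns Q1 and R8 of~\cite{sac}
are $S_1$ and $F_{1,2}$. The pattern $T_1$ is a sub-pattern of each of
$M_1$, $M_3$ and $S_2$.

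A \emph{meet} is a point that lies on at least two negative edges.

\begin{lemma}\label{lem:hard}
Let $P$ be a connected unmergeable pattern with at least one constraint,
and with a negative edge in every constraint.
\begin{enumerate}
\item If $P$ has at most three constraints, then it is intractable or a
sub-pattern of a member of $\mathcal T$.
\item If $P$ is a path with no meet, then it is intractable or a
sub-pattern of some $W_k$, $X_{i,j}$ or $F_{i,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use four NP-hard families of instances; the first two adapt
constructions from~\cite{ce12,neg}. ``Long'' means longer than the
number of variables of $P$.

\emph{Family 1.} Start from SAT with at most three literals per clause
and at most two occurrences of each literal~\cite{tovey}. Take a Boolean
variable for each propositional variable. For each clause take a
variable with one point per literal, in conflict with the truth value
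that falsifies that literal. Turn each conflict into a long path by
repeatedly replacing $p\nsim q$ with $p\nsim u_0$ and $u_1\nsim q$,
where $\{u_0,u_1\}$ is a new variable.

\emph{Family 2.} Start from 3-colouring. Replace each edge by a long
path of equalities, one disequality, and another long path of
equalities, all on three values.

\emph{Family 3.} Start from positive 1-in-3-SAT~\cite{schaefer}. For
each clause take a \emph{clause variable} with values $1,2,3$ and three
Boolean \emph{indicators}. The $i$th indicator is constrained to be true
exactly when the clause variable has value $i$. Join it to the $i$th
propositional variable of the clause by a long path of equalities.

\emph{Family 4.} Start from 3-SAT and proceed as in Family 3, but use a
long path of implications from the $i$th indicator to the $i$th literal.
The false point of an indicator then has conflicts only in its clause
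variable.

If $P$ occurs in no instance of one of these families, it is
intractable. So assume that it occurs in an instance of each. Every
occurrence is injective and maps constraints of $P$ to edges of the
constraint graph. We obtain the following facts.
\begin{itemize}
\item By Family 1, the graph of $P$ has no triangle, so it is a path or
a star with three leaves. Each constraint has exactly one negative edge.
No point is on three negative edges, and no variable has four points. At
most one variable has three points or contains a meet, and no variable
does both.
\item Call a constraint \emph{forked} if some point is on two of its
positive edges. By Family 2, at most one constraint is forked, and none
is if $P$ is a star with three leaves.
\item By Family 3, every constraint is a sub-pattern of a step, except
possibly those at the single variable mapped to a clause variable.
\end{itemize}

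\emph{Case 1: all variables have at most two points.} On two given
values of a clause variable, two of the indicators are bijections and
the third is constant. Hence at most one constraint of $P$ is not a
sub-pattern of a step. If there is one, it is a sub-pattern of a cross
and contains all four points. The variable of $b,b'$ is then not a leaf,
since the cross does not separate $b$ from $b'$. Add points and edges to
complete this constraint to a cross and the others to steps.

Suppose $P$ is a path. Two steps at a variable with no meet form a wire.
With no cross, we get some $W_k$ if there is no meet, and a sub-pattern
of $M_1$ if there is one. With a cross and no meet, we get $X_{i,j}$
with $j\ge1$. With a cross and a meet, there are at most three
constraints. We get $N_{i,j}$ with $j\ge1$ if the meet is $b$, we get
$M_2$ if it is $a$, and we get $M_3$ if it lies in a third variable.

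Suppose $P$ is a star with three leaves. In a cross, $a$ and $a'$ would
belong to a leaf. Separating them would require $a'\sim b$ in $P$,
making the constraint forked. So we have three steps. Their negative
edges do not all share a point, and we get $S_2$.

\emph{Case 2: a variable $x$ has three points.} There is no meet, and
$x$ maps to a clause variable in Families 3 and 4. At most one point of
$x$ is on no negative edge, so $x$ has degree two or three.

If $x$ has degree three, each leaf has a point in conflict with its own
point of $x$. As nothing is forked, this leaf point separates at most
two points of $x$. All three separations are needed, so they are
arranged cyclically. A second point in a leaf must be joined positively
to the end in $x$ of the negative edge of that leaf, and hence to
nothing else. Thus $P$ is a sub-pattern of $S_1$.

If $x$ has degree two, write $A_x=\{l,r,g\}$, with negative edges
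$l\nsim b\in A_w$ and $r\nsim c\in A_y$. Separating $g$ from $l$ and $r$
requires $g\sim b$ and $g\sim c$. Separating $l$ from $r$ requires
$r\sim b$ or $l\sim c$, and by symmetry we assume $r\sim b$. In Families
3 and 4, the variable $w$ therefore maps to the indicator of $l$, and
$b$ to its false point. A second point of $w$ can then be joined in $x$
only to $l$.

The constraint on $w,x$ is forked, so the one on $x,y$ is not. Thus $c$
is not joined to $l$, and a second point $c'$ of $y$ is joined in $x$ to
at most one point, which is $r$ or $l$. Suppose $c'\sim l$. Then $c$ and
$c'$ must be separated in another constraint, whose negative edge
contains $c'$ because there is no meet. In Family 4, $c'$ is therefore
the true point of an indicator. As $c'\sim l$, this is the indicator of
$l$, which is already the image of $w$. This contradiction shows that
the constraint on $x,y$ is a sub-pattern of a step $(g,r)\step(c,c')$.
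Hence $P$ is a sub-pattern of $F_{i,j}$, where $i,j\ge1$ and $i+j$ is
the number of constraints of $P$.
\end{proof}

For a single constraint, this proof shows that an unmergeable pattern
with a negative edge is intractable or a sub-pattern of a step.

\section{Path patterns}

\begin{lemma}\label{lem:width}
Let $k\ge1$. An unsolvable instance with a $(3k+3)$-strategy contains
each of $F_{k,k}$, $X_{k,k}$ and $N_{k,k}$. Hence these patterns are
tractable.
\end{lemma}

\begin{proof}
Delete the points that the strategy does not use, so that the instance
is arc consistent. Let $U_0$ be a minimal set of variables with no
solution. Then $(U_0,\emptyset,\emptyset)$ is an obstruction. Apply
Lemma~\ref{lem:advance} to any point $r_0$ of a variable $x_0\in U_0$.
Since $U_0\setminus\{x_0\}$ has a solution, the new obstruction has a
point $l_1\nsim r_0$. Let $l_0\in A_{x_0}$ be a support of $l_1$, and
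choose $r_1$ by the strategy. This is an anchored $1$-wire.

Prolong it to length $m=2k+1$. Its obstruction $(U,D,h)$ has
$h=\{r_0,\dots,r_{m-1}\}$, and each point of $D$ conflicts with a point
of $h$. If no point of $D$ conflicts with $r_0$, then
$(U,D,h\setminus\{r_0\})$ is also an obstruction. In that case drop the
first pair of the wire, prolong it by one step and renumber. This
preserves the properties just stated and shrinks $U$. Since $D$ is never
empty, we eventually have a point $d_0\in D$ with $d_0\nsim r_0$. Apply
Lemma~\ref{lem:two} to this wire, obtaining $\rho$, $\gamma$ and
$i\ge2k+1$.

\emph{The pattern $F_{k,k}$.} Take the points $l_i,r_i,g_i$, the reverse
of $\rho$ leaving $(r_i,l_i)$, the wire leaving $(g_i,r_i)$ from part
(c), and the edge $g_i\sim r_{i-1}$.

\emph{The pattern $X_{k,k}$.} Suppose that the step of $\rho$ into some
position $j$ with $k<j\le v$ is loose. Then
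$(a,a')=(r_{j-1},l_{j-1})$ and $(b,b')=(l_j,r_j)$ form a cross. The
reverse of $\rho$ and its prolongation supply the two wires. The same
applies to $\gamma$. Otherwise all these steps are tight. Then
$l_{i-1}\nsim g_i$, so $(a,a')=(l_{i-1},r_{i-1})$ and $(b,b')=(g_i,r_i)$
form a cross. A $k$-wire leaves $(a,a')$ backwards along the tight steps
of $\rho$, and (c) supplies the other wire.

\emph{The pattern $N_{k,k}$.} Choose $f_j\in A_{x_j}$ with
$d_0\sim f_0\sim f_1\sim\cdots\sim f_v$. By \eqref{eq:wire}, there is a
step $(f_0,r_0)\step(d_0,c_0)$ followed by a $k$-wire inside $U$. Also,
$(f_{j+1},r_{j+1})\step(f_j,r_j)$ whenever $f_j\nsim r_{j+1}$.

Suppose $f_j\sim r_{j+1}$ for some $j<v$, and take the least such $j$.
Then $(a,a')=(l_{j+1},r_{j+1})$ and $(b,b')=(r_j,f_j)$ form a cross. One
$k$-wire leaves $(a,a')$ along $\rho$ and its prolongation. Another
leaves $(b',b)$ through $x_{j-1},\dots,x_0$, continuing into $U$ only if
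$j<k$. In that case the first wire ends by $x_{2k}$ and so avoids $U$.
Hence the wires are disjoint and $N_{k,k}$ occurs.

If there is no such $j$, take the cross $(a,a')=(f_{i-1},r_{i-1})$,
$(b,b')=(r_i,g_i)$. The pairs $(f_j,r_j)$ give a $k$-wire leaving
$(a,a')$ backwards, and (c) gives one leaving $(b',b)$.
\end{proof}

\begin{theorem}\label{thm:paths}
Let $P$ be an unmergeable pattern whose graph is a path with any
positive number of constraints. Suppose that every constraint has a
negative edge and that no two negative edges share a point. If $P$ is a
sub-pattern of $X_{k,k}$ or $F_{k,k}$ for some $k\ge1$, then $P$ is
tractable: an instance of $\cspneg{P}$ is solvable exactly when it has a
$(3k+3)$-strategy. Otherwise $P$ is intractable.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:hard} and~\ref{lem:width}, noting that $W_k$ is
a sub-pattern of $X_{k,k}$.
\end{proof}

\section{Three-constraint patterns}

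\begin{theorem}\label{thm:main}
Let $P$ be an unmergeable pattern such that every component of $P^\circ$
is acyclic and has at most three constraints. If every component of
$P^\circ$ is a sub-pattern of a member of $\mathcal T$, then $P$ is
tractable. Otherwise $P$ is intractable.
\end{theorem}

The theorem applies to every unmergeable pattern on at most three
constraints that is not a triangle. It also applies to unmergeable
triangles with negative edges in at most one constraint. Those with
negative edges in all three are intractable by Lemma~\ref{lem:hard}. The
rest of this section proves the theorem.

\paragraph{Proof of intractability.}
Consider a component of $P^\circ$. If each of its constraints has a
negative edge, Lemma~\ref{lem:hard} applies. Otherwise, since every
variable meets a negative edge, the component is a path on three
constraints whose middle constraint has only positive edges. Each end
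constraint is then unmergeable on its own. Either one of them is
intractable, or both are sub-patterns of steps, and the component is a
sub-pattern of $G$.

By Lemma~\ref{lem:components}, it remains to show that all members of
$\mathcal T$ are tractable.

\paragraph{Proof of tractability of $W_3$, the patterns $X$, $N$, $F$, and $S_1$.}
The first seven members of $\mathcal T$ are covered by
Lemma~\ref{lem:width} with $k=3$. Carbonnel et
al.~\cite[Theorem~1 of the arXiv version]{sac} prove that singleton arc
consistency, a polynomial-time algorithm, decides $\cspneg{\mathrm{Q1}}$.
Here Q1 is $S_1$ without its three dangling points. In an arc-consistent
instance every occurrence of Q1 extends to one of $S_1$, so $S_1$ is
tractable.

\paragraph{Proof of tractability of $G$.}
Establish arc consistency. Suppose that a pair $(p,q)$ of a variable $x$
has $|\delta(p,q)|\le2$. If $\delta(p,q)$ is empty, delete $p$.
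Otherwise we can decide whether some solution contains $p$. Try each
solution on $Y=\{x\}\cup\delta(p,q)$ that contains $p$, and consider the
points outside $Y$ compatible with it. They are all compatible with both
$p$ and $q$. As $G$ is absent, none of them separates two others of the
same variable. Testing one arbitrary choice of these points is therefore
enough. If no solution is found, delete $p$. After each deletion, start
again.

We may now assume that $|\delta(p,q)|\ge3$ for all pairs. Then no two
pairs are joined by four positive edges, since two further distinct
variables would complete $G$. We count partial solutions, in the manner
of Natarajan's bound~\cite{natarajan}. Order the variables
$y_1,\dots,y_n$, and let $\nu_j$ be the number of solutions on the first
$j$ of them. Two given points of $y_j$ both extend at most one solution
on $y_1,\dots,y_{j-1}$. Since $e\le1+\binom e2$ for every integer
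$e\ge0$, summing over these solutions gives
\[
\nu_j\le\nu_{j-1}+\binom{|A_{y_j}|}{2}.
\]
So all solutions can be listed in polynomial time, adding one variable
at a time.

\paragraph{Proof of tractability of $S_2$.}
Apply arc consistency and neighbourhood substitution until nothing
changes. Then $\Delta(p,q)$ and $\Delta(q,p)$ are non-empty for every
pair. If their union had three elements, we could choose three distinct
variables, two from one set and one from the other, and $S_2$ would
occur. So $|\delta(p,q)|\le2$ for all pairs. From now on we use only
this bound and arc consistency.

If $\delta(p,q)\subseteq\{y\}$, replace $p$ and $q$ by one point
compatible with everything that was compatible with either of them. This
is a special case of broken-triangle merging~\cite{merge}. It preserves
arc consistency. It preserves solvability, since the point chosen at $y$
tells us which of $p,q$ to use. It also preserves the bound. Indeed, the
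sets $\delta$ at other variables cannot grow. If $\delta(p,q)=\{y\}$ and
$o$ is a third point of the same variable, then $\delta(o,p)$ and
$\delta(o,q)$ agree outside $y$ and one of them contains $y$, so they
have at most one element other than $y$. We may thus assume that
$|\delta(p,q)|=2$ for all pairs.

Let $x$ have at least three neighbours, and fix $p_0\in A_x$. By arc
consistency, the two-element sets $\delta(p_0,p)$ cover the neighbours
of $x$. They intersect pairwise, since disjoint sets would give
$|\delta(p,p')|=4$. If $\delta(p_0,p)\ne\delta(p_0,p')$ and both contain
$y$, then $p$ and $p'$ have the same supports in $y$, because they
already differ at two other variables. No set arises from two different
points: those points would differ at both its elements, yet it shares an
element with a different set.

It follows that the points of $x$ have exactly two different sets of
supports in each neighbour, which we encode by one bit. The sets
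$\delta(p_0,p)$ form a triangle or a star. For a triangle, the points of
$x$ correspond to the three-bit vectors of weight $0$ or $2$. For a
star, after complementing one bit, they correspond to the vectors of
weight $1$.

Components of the constraint graph that are paths or cycles can be
solved by dynamic programming. The rest of the graph consists of
variables with at least three neighbours and of paths, possibly closed,
attached to them at one or both ends. Dynamic programming replaces each
such path by a relation on the one or two bits at its ends. We reject if
this relation is empty. A non-empty relation on two bits is a product of
unary relations or, after complementing bits, says that the weight lies
in $\{0,1\}$ or in $\{0,2\}$. Complementation itself says that two bits
have weight $1$.

Each bit now appears in exactly two relations, and each relation
restricts only a weight. Regard relations as vertices and bits as edges,
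subdividing parallel edges by vertices with weight set $\{0,2\}$. We
need a set of edges whose degree at each vertex lies in a prescribed
set. Cornu\'ejols~\cite{factor} proved that this can be decided in
polynomial time, provided that no prescribed set omits two consecutive
integers between its minimum and its maximum. All our sets satisfy this
condition.

\paragraph{Proof of tractability of $M_1$, $M_2$ and $M_3$.}
We show that, after suitable preprocessing, a point $f$ can be deleted
whenever $|\Delta(f,e)|\ge2$ for some $e$. This reduces all three
patterns to $S_2$.

A pair $(p,q)$ is \emph{split} at another variable $z$ if $p$ and $q$
have no common support in $z$. It is \emph{clean} at $z$ if it is split
at $z$ or $q$ has no conflict in $z$. In an arc-consistent instance, the
absence of $M_1$, $M_2$ or $M_3$ gives the corresponding rule below.
\begin{description}
\item[(R1)] If a $2$-wire on $x,y,z$ leaves $(f,e)$, then
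$\Delta(f,e)\subseteq\{y,z\}$.
\item[(R2)] Let $(f,e)$ and $(l,r)$ be pairs of $x$ and $y$ with
$f\sim l$, $f\sim r$ and $e\nsim l$. If $w\in\Delta(f,e)\setminus\{y\}$,
then $\Delta(l,r)\subseteq\{w,x\}$.
\item[(R3)] Let $(f,e)\step(l,r)$ be a step from $x$ to $y$. If
$w\in\Delta(f,e)\setminus\{y\}$, then $(l,r)$ is clean at every
$z\notin\{w,x,y\}$.
\end{description}
A pair with a loose step to $z$ is not clean at $z$. Each of the three
rules therefore implies:
\begin{equation}\label{eq:weak}
\text{if a wire of two loose steps on $x,y,z$ leaves $(f,e)$, then }
\Delta(f,e)\subseteq\{y,z\}.
\end{equation}

Write $\sigma_j$ for the step of a wire into position $j$. If $\sigma_j$
is tight, then $x_{j-1}\in\Delta(l_j,r_j)$. Under (R3), the pair
$(l_{j+1},r_{j+1})$ is then split at $x_{j+2}$, so $\sigma_{j+2}$ is
tight. Applying this to the reverse wire as well, we get, whenever both
steps exist:
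\begin{equation}\label{eq:period}
\text{under (R3), $\sigma_j$ is tight if and only if $\sigma_{j+2}$ is tight.}
\end{equation}
Call a wire \emph{tight} if all its steps are tight. For $M_3$, a long
tight wire decomposes the instance.

\begin{lemma}\label{lem:split}
Let $I\in\cspneg{M_3}$ be arc consistent, with a connected constraint
graph and a tight $7$-wire. In polynomial time we can partition each
$A_y$ into non-empty sets $C_y,C'_y$ so that every solution lies in
$\bigcup_y C_y$ or in $\bigcup_y C'_y$.
\end{lemma}

\begin{proof}
Let $(l_i,r_i)_{0\le i\le7}$ be the wire. Suppose that
$(p_i,r_i)_{0\le i\le j}$ is a tight wire, with $2\le j<7$. Since
$r_j\nsim l_{j+1}$, rule (R3) shows that $(p_j,r_j)$ is split at
$x_{j+1}$. So every support $p_{j+1}$ of $p_j$ in $x_{j+1}$ gives a
further tight step to $(p_{j+1},r_{j+1})$. The same holds in the
opposite direction.

For $2\le j\le5$, let $C_{x_j}$ consist of the points $p_j$ that appear
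in tight wires $(p_i,r_i)_{0\le i\le7}$, and let $C'_{x_j}$ be its
complement. These sets contain $l_j$ and $r_j$ respectively. Say that
two partitioned variables $x,y$ are \emph{linked} if there is no
positive edge between $C_x$ and $C'_y$, and none between $C'_x$ and
$C_y$. By the previous paragraph, consecutive variables among
$x_2,\dots,x_5$ are linked.

We grow this path into a spanning tree of links. Let $z$ be outside the
current tree and a neighbour of a variable $y$ inside it. The tree
contains a path on four vertices, so it contains a path $y,x,w$. Take
any $p\in C_y$ and $q\in C'_y$, with supports $f$ and $e$ in $x$. Then
$(f,e)\step(p,q)$ and $w\in\Delta(f,e)$. By (R3), $(p,q)$ is clean at
$z$, and by symmetry so is $(q,p)$.

Some point of $y$, say $q\in C'_y$, has a conflict in $z$. It has no
common support in $z$ with any $p\in C_y$. So every $p\in C_y$ has a
conflict in $z$, and hence has no common support there with any point of
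$C'_y$. The supports of $C_y$ and of $C'_y$ thus partition $A_z$, and
this links $z$ to $y$. Once the tree is spanning, the lemma follows.
\end{proof}

Call an instance \emph{prepared} if it has a $24$-strategy that uses all
its points, and either it avoids $M_1$, or it avoids $M_2$, or it avoids
$M_3$ and has no tight $7$-wire. Obstructions below refer to this
strategy.

\begin{lemma}\label{lem:loose}
In a prepared instance, let a $10$-wire be anchored at $(U,D,h)$ with
$|h|\le11$. Then its first five steps are loose.
\end{lemma}

\begin{proof}
Suppose that $\sigma_j$ is tight, with $j\le5$. Then
$x_{j-1}\in\Delta(l_j,r_j)$, which is impossible under (R1). For the
other two rules, apply Lemma~\ref{lem:two} with $k=8$, and prolong
$\rho$ and $\gamma$ as in part (a).

Under (R2), a step that follows a tight step is tight, unless it is the
last step of the wire. So $\gamma$ is tight from $\sigma_j$ to
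$\sigma_v$, and $l_{i-1}\nsim g_i$ for the index $i$ of part (c). Apply
(R2) with $(f,e)=(r_{i-1},l_{i-1})$, $(l,r)=(g_i,r_i)$ and $w=x_{i-2}$.
It gives $\Delta(g_i,r_i)\subseteq\{x_{i-2},x_{i-1}\}$, contrary to (c).

Now assume (R3) and the absence of tight $7$-wires. By
\eqref{eq:period}, tight and loose steps alternate along $\rho$, along
$\gamma$, and along any wire with the same first two steps. In such a
wire, call position $j$ an \emph{entry} if $\sigma_{j+1}$ is tight, and
an \emph{exit} if $\sigma_j$ is tight. We claim the following at
positions with at least four steps on each side.
\begin{enumerate}
\item[(i)] At an entry, $(l_j,r_j)$ is split at $x_{j+1}$, and $r_j$ has
conflicts only in $x_{j+1}$.
\item[(ii)] At an exit, $(l_j,r_j)$ is split at $x_{j-1}$, and $l_j$ has
conflicts only in $x_{j-1}$.
\end{enumerate}

By reversal it suffices to prove (i). As $\sigma_{j-1}$ is tight, (R3)
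makes $(l_j,r_j)$ clean outside $\{x_{j-2},x_{j-1}\}$. As $\sigma_{j+1}$
is tight, there is a step $(l_{j+1},r_{j+1})\step(l_j,r_j)$, and (R3)
with $w=x_{j+2}$ makes $(l_j,r_j)$ clean outside $\{x_{j+1},x_{j+2}\}$.
So this pair is split at every variable in which $r_j$ has a conflict,
and all these variables belong to $\Delta(l_j,r_j)$. Since
$\sigma_{j+2}$ is loose, (R3) gives
$\Delta(l_j,r_j)\subseteq\{x_{j+1},x_{j+2}\}$. So far we have used only
two steps on each side. The same argument at the entry $j+2$ shows that
$r_{j+2}$ has no conflict in $x_j$. Thus $(l_j,r_j)$ is not split at
$x_{j+2}$, and (i) follows.

We now use part (b) of Lemma~\ref{lem:two}. Suppose that $v$ is an
entry. By (i) for $\rho$, the point $d$ belongs to the next variable
$x_{v+1}$ of $\rho$. By (i) for $\gamma$, the point $g_v$ has conflicts
only in the variable of $d'$, which is a different one. So $g_v$ is a
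common support of $l_{v+1}$ and $r_{v+1}$, contrary to (ii).

Suppose that $v$ is an exit. By (ii), $l_v$ is compatible with $d$ and
$d'$. We may therefore continue $\rho$ by $(d,c)$ and its $8$-wire, and
$\gamma$ by $(d',c')$ and its $8$-wire. For $j>v$, let $x_j,l_j,r_j$
refer to this continuation of $\rho$. By (i) for $\gamma$, the point
$c'$ is a common support of $r_v$ and $g_v$. As $g_v\nsim d'$, the pair
$(r_v,g_v)$ is not clean at the variable of $d'$. But
$(c,d)\step(r_v,g_v)$, and $x_{v+2}\in\Delta(c,d)$ because
$\sigma_{v+2}$ is tight. By (R3), $d'$ belongs to $x_{v+2}$.

Now $(c,d)\step(r_{v+2},d')$ and $x_v\in\Delta(c,d)$, so $(r_{v+2},d')$
is clean at $x_{v+3}$. By (i) it has the common support $r_{v+3}$. Hence
$d'$ has no conflict in $x_{v+3}$, and in particular $d'\sim l_{v+3}$.
Also $d'\nsim c$, since $d'\sim d$ and $(d,c)$ is split at $x_{v+2}$.
Replacing $l_{v+2}$ by $d'$ therefore gives another wire, in which $v+2$
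is an exit. By (ii), $d'$ has conflicts only in $x_{v+1}$. This
contradicts $d'\nsim g_v$.
\end{proof}

\begin{lemma}\label{lem:delete}
If a prepared instance is solvable and every solution contains $f$, then
$|\Delta(f,e)|=1$ for every other point $e$ of the variable of $f$.
\end{lemma}

\begin{proof}
Let $s$ be a solution, let $x_0$ be the variable of $f$, and put
$(l_0,r_0)=(f,e)$. Suppose that a member $h$ of the strategy contains
$e$, and let $U$ be the set of variables it does not use. No solution
contains $h$, so the points in conflict with $h$ meet every solution on
$U$. A minimal subset $D$ with this property gives an obstruction
$(U,D,h)$, and $s$ meets $D$.

First take $h=\{e\}$. A point of $s\cap D$ yields an anchored $1$-wire
leaving $(f,e)$. Prolong it to length $10$. Lemma~\ref{lem:loose} and
\eqref{eq:weak} give $|\Delta(f,e)|\le2$.

Next let $h$ extend $e$ to the variables at which $s$ conflicts with
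$e$. These variables belong to $\Delta(f,e)$, so $|h|\le3$. Choose
$l_2\in s\cap D$. It is compatible with $e$, so it conflicts with
another point $r_1\in h$. Let $l_1$ be the point of $s$ in the variable
of $r_1$, and choose $r_2$ in the variable of $l_2$ by extending $h$.
This gives an anchored $2$-wire with $l_0\sim l_2$, $r_0\sim l_2$ and
$r_0\sim r_2$. Prolong it to length $10$. Its first five steps are loose
by Lemma~\ref{lem:loose}. By \eqref{eq:weak} we have
$\Delta(f,e)\subseteq\{x_1,x_2\}$ and $x_0\notin\Delta(l_2,r_2)$. The
latter gives $l_0\sim r_2$.

It remains to exclude $x_2$ from $\Delta(f,e)$. Suppose that
$c\in A_{x_2}$ has $c\sim l_0$ and $c\nsim r_0$. Then
\[
(l_0,r_0)\step(c,r_2)\text{ is a loose step},\qquad
x_1\in\Delta(l_0,r_0),\qquad x_0\in\Delta(l_2,c).
\]
Let $c_3$ be any support of $c$ in $x_3$.

\emph{Under (R1).} We have $c\nsim l_3$, since otherwise
$(l_0,r_0)\step(c,r_2)\step(l_3,r_3)$ would be a wire missing $x_1$. So
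$(l_2,c)\step(l_3,c_3)$. As $x_0\in\Delta(l_2,c)$, this step has no
continuation to $x_4$, and hence $c_3\sim l_4$. This holds for every
choice of $c_3$, so $c\nsim r_3$. Now $x_2\in\Delta(c_3,r_3)$, and the
wire $(c_3,r_3)\step(l_4,r_4)\step(l_5,r_5)$ contradicts (R1).

\emph{Under (R2).} The loose step gives
$\Delta(c,r_2)\subseteq\{x_0,x_1\}$, so $c\nsim l_3$. Apply (R2) to the
pairs $(l_2,c)$ and $(l_3,r_3)$ with $w=x_0$. It gives
$\Delta(l_3,r_3)\subseteq\{x_0,x_2\}$, although this set contains $x_4$.

\emph{Under (R3).} The pair $(c,r_2)$ is clean at $x_3$, and so is split
there. Thus $c\nsim r_3$ and $c_3\nsim r_2$. The step
$(l_2,c)\step(r_3,c_3)$, with $w=x_0$, makes $(r_3,c_3)$ clean at $x_4$.
If $c_3\sim l_4$, then the step $(c_3,r_3)\step(l_4,r_4)$, with $w=x_2$,
makes $(l_4,r_4)$ clean at $x_5$, although $\sigma_5$ is loose. So
$c_3\nsim l_4$. Hence $(r_3,c_3)$ is split at $x_4$, and
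$x_4\in\Delta(r_3,c_3)$. The step $(r_3,c_3)\step(r_2,c)$, with $w=x_4$,
now makes $(r_2,c)$ clean at $x_0$. But $c\nsim r_0$, and $l_0$ is a
common support of $r_2$ and $c$. This is a contradiction.
\end{proof}

The algorithm for $\cspneg{M_1}$, $\cspneg{M_2}$ and $\cspneg{M_3}$
applies the first applicable operation below, and recurses on the
resulting instances.
\begin{enumerate}
\item If the constraint graph is disconnected, solve its components
separately.
\item If there is no $24$-strategy, reject. If the largest one omits a
point, delete that point.
\item For $M_3$ only: if there is a tight $7$-wire, solve the two
instances given by Lemma~\ref{lem:split}, and accept if either is
solvable.
\item If $|\Delta(f,e)|\ge2$ for some pair, delete $f$. The instance is
prepared, so this preserves solvability by Lemma~\ref{lem:delete}.
\item Otherwise $S_2$ does not occur. Decide the instance with the
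algorithm for $S_2$.
\end{enumerate}
Each recursive operation deletes a point or partitions the points into
non-empty parts. The number of calls is therefore linear in the number
of points, and each call takes polynomial time. This completes the proof
of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

We have classified the unmergeable acyclic patterns on three
constraints, and the unmergeable paths of any length that have a
negative edge in each constraint and no meet. To finish the unmergeable
three-constraint case, one must classify the triangles with negative
edges in exactly two constraints, a family that includes the broken
triangle. Two other questions remain: whether $M_1$, $M_2$, $S_1$ and
$S_2$ stay tractable when their wires are lengthened, and what the
dichotomy should be for mergeable patterns.

\end{document}
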